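# When Do Polytope Steps Descend? A Critical Gain Linear in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

PolyStep evaluates a loss at the vertices of a randomly rotated simplex or orthoplex and moves along the softmax average of those directions. Its known stationarity bounds linearize the weights and retain a bias floor. We ask whether the nonlinear update minimizes convex functions. The answer depends on the *gain* $\kappa=G\rho/\varepsilon$, where $G$ is the Lipschitz constant, $\rho$ the probe radius, and $\varepsilon$ the temperature. For both frames, the critical gain in dimension $d$ has order exactly $d$. If $\kappa\le c_0d$, the mean update has a positive component along every direction of strict descent throughout the probe ball. Its zeros are then Goldstein stationary with no additive error, and on convex losses the method reaches the resolution of its probes. At gain $C_0d$, there are convex losses on which it converges with high probability to a point arbitrarily far above the minimum. For the orthoplex, a maximum of five affine functions suffices, even when the radius and temperature vanish together. The failure comes from the fixed angles between probes and does not occur with independent directions.

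## 1 Introduction

Structured probes are a common way to reduce variance in gradient-free optimization. When the update is linear in the observed costs, the structure does not affect its mean, which depends only on the distribution of each probe separately. Softmax weighting lacks this property. Its normalization makes the probes compete, so the mean update depends on their joint geometry.

PolyStep (Le, 2026), which develops the Sinkhorn Step (Le et al., 2023), combines softmax weights with a rigid polytope of probes. Le proves that the update never increases a monotone function of one linear coordinate, at any temperature. For more general losses, the available bounds treat the nonlinearity as an error (Le, 2026; Nguyen et al., 2026). They do not say whether this error can stop the method in the wrong place. We consider the most basic case: *does a softmax average over a randomly rotated polytope minimize a convex loss?*

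Shallow valleys make this question delicate. The walls of a valley determine the linearization error, while the slope along its floor can be arbitrarily small. An additive error bound therefore cannot determine the direction of travel. An exact inequality is needed.

We obtain three results, for both frames and every $d\ge2$.

- At gain at most $c_0d$, we prove such an inequality for all Lipschitz losses. The cost spread may be of order $d$ times the temperature. Stationarity without a bias floor and a convex optimization guarantee follow (Sections 4.1–4.2).
- The order $d$ is sharp, already for convex losses. We construct attracting nonoptimal points at gain below $d$ for the orthoplex and at most $C_0d$ for the simplex (Section 4.3).
- A small cost spread cannot replace the Lipschitz condition. Two thresholds with arbitrarily small jumps can reverse the mean direction (Section 4.4).

The analysis concerns one block with exact evaluations. This isolates the effect of the frame from interactions between blocks. We do not optimize the absolute constants $c_0$ and $C_0$.

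## 2 Problem Setting

Let $L:\mathbb R^d\to\mathbb R$ be $G$-Lipschitz, with $d\ge2$. The Goldstein subdifferential $\partial_\rho L(\theta)$ is the closed convex hull of the Clarke subgradients at points within distance $\rho$ of $\theta$ (Goldstein, 1977). We write $\mathbb B$ for the closed unit ball and $x_+=\max\{x,0\}$. Derivatives of Lipschitz functions are understood almost everywhere.

Unless stated otherwise, $C$ is an absolute constant that may change between occurrences. It does not depend on $c_0$ once $c_0$ is small enough.

## 3 Algorithm

The frame consists of the $V=d+1$ unit vertices of a regular simplex or the $V=2d$ vertices of an orthoplex. Let $u_1,\dots,u_V$ be its image under a Haar rotation. For $f:\mathbb B\to\mathbb R$, define

$$
q_v=e^{-f(u_v)},\qquad Z=\sum_vq_v,\qquad p_v=\frac{q_v}{Z},\qquad D=\sum_vp_vu_v,\qquad F[f]=\mathbb E D .
$$

At iteration $t$, PolyStep draws a fresh rotation, computes $D_t$ from $f(u)=L(\theta_t+\rho_tu)/\varepsilon_t$, and sets

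$$
\theta_{t+1}=\theta_t+\ell_tD_t .
$$

The schedules are positive and deterministic, and the gain $\kappa=G\rho_t/\varepsilon_t$ is constant. This is the core step of Le (2026) with one block, one probe per vertex, and no jitter. In that paper's parameterization, $\kappa=Gr_p/2$, so annealing at a fixed probe multiplier $r_p$ preserves the gain. We write $F(\theta)$ for the mean direction at $\theta$.

Each frame has a reflection symmetry fixing any given vertex. We may therefore draw from $\mathrm O(d)$ in place of $\mathrm{SO}(d)$, even when one vertex is marked.

An *axis* is a vertex of the simplex or an antipodal pair of the orthoplex. Probes on different axes have inner product $c$, where $c=-1/d$ for the simplex and $c=0$ for the orthoplex. Given a unit vector $e$, we put $s_v=e^\top u_v$ and let $\sigma$ be reflection in $e^\perp$. The symbols $\langle\cdot\rangle$, $\operatorname{Var}_p$, and $\operatorname{Cov}_p$ refer to the weights $p_v$ in one realized frame.

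## 4 Theoretical Analysis

Suppose that $f$ is nonincreasing along $e$. If the probes were independent, we could reflect one of them while fixing the others. Its weight is at least as large on the side where $s_v>0$, which would give $\mathbb E[p_vs_v]\ge0$ at every gain. In a rigid frame, moving one probe moves its competitors. We determine how large the gain can be before this changes the sign.

### 4.1 Descent Below the Critical Gain

**Theorem 4.1 (Exact descent inequality).** *There is an absolute constant $c_0>0$ with the following property, for either frame and every $d\ge2$. Let $f$ be $\kappa$-Lipschitz on $\mathbb B$, with $\kappa\le c_0d$. If $\partial_ef\le-\alpha$ on $\mathbb B$ for a unit vector $e$ and some $\alpha\ge0$, then*

$$
e^\top F[f]\ge\lambda\alpha,\qquad \lambda=\frac1{3d\,(1+8\kappa^2/d)^2}.
$$

There is no additive error, so the bound remains informative for arbitrarily small $\alpha$. We give its consequences before its proof.

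**Corollary 4.2 (Stationarity and convex minimization).** *Suppose $\kappa\le c_0d$.*

*(a) For every $\theta$,*

$$
\operatorname{dist}\big(0,\partial_\rho L(\theta)\big)\le\frac{\varepsilon}{\lambda\rho}\,\|F(\theta)\| .
$$

*(b) Let $L$ be convex and attain its minimum. If $\sum_t\ell_t=\infty$ and $\sum_t\ell_t^2<\infty$, then from every starting point, almost surely,*

$$
\liminf_{t\to\infty}L(\theta_t)\le\min L+2G\limsup_{t\to\infty}\rho_t .
$$

*Proof.* For (a), let $g$ be the element of least norm in $\partial_\rho L(\theta)$, and assume $g\ne0$. With $e=-g/\|g\|$, we have $\partial_eL\le-\|g\|$ on the probe ball. Apply Theorem 4.1 with $\alpha=\rho\|g\|/\varepsilon$.

For (b), fix a minimizer $\theta^\star$ and $\eta>0$. Suppose that

$$
L(\theta_t)>\min L+2G\rho_t+\eta. \tag{1}
$$

At almost every point $z$ of the probe ball, convexity gives

$$
\nabla L(z)^\top(\theta^\star-\theta_t)\le\min L-L(z)+G\rho_t\le-\eta .
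$$

Theorem 4.1 then yields

$$
\mathbb E\big[\|\theta_{t+1}-\theta^\star\|^2\mid\theta_t\big]\le\|\theta_t-\theta^\star\|^2-2\ell_t\lambda\kappa\eta/G+\ell_t^2 .
$$

Sum from any fixed time until (1) first fails. The sum of $\ell_t$ over this period has finite expectation, so the period ends almost surely. The starting time and $\eta$ were arbitrary. ∎

### 4.2 Folding the Probes and Randomizing Their Signs

The proof of Theorem 4.1 modifies the costs in two stages, neither of which increases $\mathbb E[e^\top D]$. First, we fold the evaluation points into a slab of width $O(d^{-1/2})$ around $e^\perp$. Second, we randomize the side on which each axis is evaluated. The resulting mean is zero by symmetry.

Set $\tau_*=5/\sqrt d$ and let $\tau\ge\tau_*$. Give each axis $i$ an independent height $Y_i$, uniform on $[0,\tau_*/2]$, and define

$$
\phi_i(s)=\operatorname{sign}(s)\min\big\{|s|,\ \max\{2\tau-|s|,\,Y_i\}\big\}.
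$$

This odd, $1$-Lipschitz function is the identity on $[-\tau,\tau]$. Beyond $\tau$, it falls with unit slope to $Y_i$ and stays there. Given $\kappa$-Lipschitz functions $f_i$ on $\mathbb R^d$, the *folded weight* of a probe $v$ on axis $i$ is

$$
q_v=\exp\big[-f_i\big(u_v-s_ve+\phi_i(s_v)e\big)\big]. \tag{2}
$$

The direction $D$ still averages the original vectors $u_v$.

In the next two lemmas, we condition on the positions of a set $J$ of axes and replace their total weight by an arbitrary constant $Q\ge0$. The other probes are *free*, and $\sum'$ sums over them. Thus $Z=Q+\sum'q_v$. Both lemmas assume $\kappa\le c_0d$, and neither uses monotonicity.

**Lemma 4.3 (Weighted second moment).** *Let $|J|\in\{1,2\}$ and $k\in\{1,2\}$. Let $h\ge\tau$ bound $|s_v|$ on the axes in $J$. For every value of the heights $Y_i$,*

$$
\mathbb E\Big[Z^{-k}{\sum}'p_vs_v^2\Big]\le Ch^2\,\mathbb E\Big[Z^{-k}{\sum}'p_v\Big].
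$$

**Lemma 4.4 (Competitors of a distant probe).** *Let $J$ be the axis of a probe $w$ with $|s_w|\ge\tau$. For every free probe $v$,*

$$
\operatorname{sign}(s_w)\,\mathbb E\big[q_v(s_w-s_v)/Z^2\big]\ge0,
$$

*where the expectation includes the heights of the free axes.*

A third lemma concerns the original weights and supplies the constant $\lambda$.

**Lemma 4.5 (Variance of the weighted frame).** *If $f$ is $\kappa$-Lipschitz, then $\mathbb E\operatorname{Var}_p(s)\ge\lambda$.*

Appendix A proves these lemmas.

*Proof of Theorem 4.1.* Extend $f$ to a $\kappa$-Lipschitz function on $\mathbb R^d$. The points in (2) lie in $\mathbb B$, where $f$ is nonincreasing along $e$. We first prove $e^\top F[f]\ge0$.

**Step 1: folding.** Let $\mu(\tau)=\mathbb E[e^\top D]$ under (2) with every $f_i=f$. For $\tau\ge1$, this equals $e^\top F[f]$. Each weight is Lipschitz in $\tau$, and

$$
\mu'(\tau)=\sum_w\mathbb E\Big[\partial_\tau q_w\sum_v\frac{q_v(s_w-s_v)}{Z^2}\Big].
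$$

The factor $\partial_\tau q_w$ vanishes if $|s_w|<\tau$, and monotonicity gives $s_w\partial_\tau q_w\ge0$. This factor is determined by $u_w$ and the height of its axis. Condition on these two variables.

By Lemma 4.4, each free probe contributes a nonnegative amount. The antipode of $w$, if present, does too, since then $s_w-s_v=2s_w$. Hence $e^\top F[f]\ge\mu(\tau_*)$.

**Step 2: replacing one axis at a time.** Fix $\tau=\tau_*$ and number the axes $1,\dots,N$. Let $\mu_k$ be the mean of $e^\top D$ when the axes $i\le k$ use $f_i=f$, and each other axis chooses between $f$ and $f\circ\sigma$ by an independent fair coin.

Then $\mu_N=\mu(\tau_*)$. Also $\mu_0=0$, because reflecting the frame and reversing all coins preserves the weights and negates $e^\top D$. It suffices to prove $\mu_k\ge\mu_{k-1}$.

Let $u_k$ be a probe on axis $k$. Condition on $Y_k$, the other coins, and the unordered pair $\{u_k,\sigma u_k\}$. Write this pair as $\{u(\pm\vartheta_0)\}$, where

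$$
u(\vartheta)=n\cos\vartheta+e\sin\vartheta,\qquad n\perp e,\quad \|n\|=1,\quad 0<\vartheta_0<\pi/2 .
$$

Let $\Gamma(\vartheta;r,r')$ be the mean of $e^\top D$ given $u_k=u(\vartheta)$, with the weights of $u_k$ and $-u_k$ replaced by constants $r$ and $r'$. For the simplex, $r'=0$ throughout.

Let $(r_\pm,r'_\pm)$ be the folded weights under $f$ at $\pm\vartheta_0$. Monotonicity gives $r_+\ge r_-$ and $r'_+\le r'_-$. Replacing $f$ by $f\circ\sigma$ exchanges the two pairs. The conditional contribution to $\mu_k-\mu_{k-1}$ is therefore

$$
\tfrac14\big[\Xi(r_+,r'_+)-\Xi(r_-,r'_-)\big],\qquad \Xi(r,r')=\Gamma(\vartheta_0;r,r')-\Gamma(-\vartheta_0;r,r').
$$

We need $\Xi$ to be nondecreasing in $r$ and, for the orthoplex, nonincreasing in $r'$. Define

$$
W_\pm(\vartheta)=\mathbb E\Big[{\sum}'\frac{q_v(\sin\vartheta\mp s_v)}{Z^2}\ \Big|\ u_k=u(\vartheta)\Big].
$$

Differentiation gives

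$$
\partial_r\Gamma=W_++2r'\sin\vartheta\;\mathbb EZ^{-2},\qquad -\partial_{r'}\Gamma=W_-+2r\sin\vartheta\;\mathbb EZ^{-2}.
$$

The last terms have the sign of $\vartheta$. It remains to prove, for fixed $r,r'$, that

$$
W_\pm(\vartheta_0)\ge W_\pm(-\vartheta_0), \tag{3}
$$

where $W_-$ is needed only for the orthoplex.

**Step 3: comparing the two positions.** If $\sin\vartheta_0\ge\tau$, Lemma 4.4 applied to the probe $\pm u_k$ gives $W_\pm(\vartheta_0)\ge0\ge W_\pm(-\vartheta_0)$.

Suppose instead that $\sin\vartheta_0<\tau$. Sample a frame conditional on $u_k=n$, with $e$-coordinates $s_v^0$, and rotate it through $\vartheta$ in the $(n,e)$ plane. This couples all the conditional laws. A free probe has

$$
s_v=c\sin\vartheta+s_v^0\cos\vartheta
$$

and moves at speed $\nu_v=(c^2+(s_v^0)^2)^{1/2}$. For $|\vartheta|\le\vartheta_0$, we have $\nu_v^2\le C(s_v^2+\tau^2)$. This is immediate if $\tau\ge1/2$, and otherwise follows from $\cos\vartheta\ge\sqrt3/2$ and $|c|\le\tau$.

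Put

$$
A(\vartheta)=\mathbb E{\sum}'q_v/Z^2,\qquad B(\vartheta)=\mathbb E{\sum}'q_vs_v^0/Z^2 .
$$

The weights on axis $k$ are frozen, and $|\partial_\vartheta\log q_v|\le\kappa\nu_v$ for free probes. Cauchy–Schwarz and Lemma 4.3, with exponent $1$ and $h=\tau$, give

$$
|A'|\le3\kappa\,\mathbb E{\sum}'\frac{q_v\nu_v}{Z^2}\le C\kappa\tau A,\qquad
|B'|\le3\kappa\,\mathbb E{\sum}'\frac{q_v\nu_v^2}{Z^2}\le C\kappa\tau^2A .
$$

Now $\vartheta_0\le2\sin\vartheta_0\le2\tau$ and $\kappa\tau^2\le25c_0$. For small $c_0$, the first estimate gives $A\le2A(\vartheta_0)$ on $[-\vartheta_0,\vartheta_0]$. The second then gives

$$
|B(\vartheta_0)-B(-\vartheta_0)|\le A(\vartheta_0)\sin\vartheta_0 .
$$

We have $W_+=(1-c)A\sin\vartheta-B\cos\vartheta$, and for the orthoplex $W_-=A\sin\vartheta+B\cos\vartheta$. Thus (3) holds, and $e^\top F[f]\ge0$.

**Step 4: restoring the slope.** For $0\le\beta\le\alpha$, put $f_\beta(u)=f(u)+\beta e^\top u$. Then $\|\nabla f_\beta\|\le\|\nabla f\|$ on $\mathbb B$, and $f_\alpha$ is nonincreasing along $e$. Steps 1–3 and Lemma 4.5 give

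$$
e^\top F[f]=e^\top F[f_\alpha]+\int_0^\alpha\mathbb E\operatorname{Var}_{p(f_\beta)}(s)\,d\beta\ge\lambda\alpha. \qquad ∎
$$

### 4.3 Convex Traps Above the Critical Gain

At a larger multiple of $d$, both conclusions of Corollary 4.2 fail.

**Theorem 4.6 (Attracting nonoptimal points).** *For either frame and every $d\ge2$, there are a convex $\kappa$-Lipschitz function $f:\mathbb R^d\to\mathbb R$, a unit vector $e$, and a point $\zeta^\circ$ such that*

$$
\operatorname*{ess\,inf}\partial_ef>0,\qquad F[f(\zeta^\circ+\cdot)]=0 .
$$

*Here $\kappa<d$ for the orthoplex and $\kappa\le C_0d$ for the simplex, with $C_0$ absolute. Fix $\rho,\varepsilon,\delta>0$. For every sufficiently large $\Omega$, the convex loss*

$$
L(\theta)=\max\{\varepsilon f(\theta/\rho),-\Omega\}
$$

*has gain at most $\kappa$, minimum $-\Omega$, and the following properties.*

*(a) Run PolyStep with radius $\rho$, temperature $\varepsilon$, and $\sum_t\ell_t=\infty$. If $\|\theta_0/\rho-\zeta^\circ\|$ and $\sum_t(\ell_t/\rho)^2$ are small enough in terms of $d$ and $\delta$, then with probability at least $1-\delta$ the iterates converge and $L(\theta_t)\to\varepsilon f(\zeta^\circ)$.*

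*(b) For the orthoplex, and for the simplex with $d=2$, $f$ can be a maximum of four linear functions. Take*

$$
\rho_t=\rho\,(t+T)^{-1/4},\qquad\varepsilon_t=\varepsilon\,(t+T)^{-1/4},\qquad\ell_t=\rho_t\,(t+T)^{-2/3}.
$$

*If $T$ is large and $\theta_0/\rho_0$ is close to $\zeta^\circ$, then with probability at least $1-\delta$ the iterates converge and $L(\theta_t)\to0=\min L+\Omega$.*

The schedule in (b) satisfies the conditions of Corollary 4.2(b). At a sufficiently large constant multiple of this temperature, the same loss, radii, and step scales therefore give $\liminf_tL(\theta_t)=\min L$.

Use coordinates $(x,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$, and let $n$ and $e$ be the first two coordinate vectors. We start from a valley $g$ that is independent of $y$, so that $e^\top F[g]=0$ by reflection. Its response to a bounded perturbation $k$ is

$$
\frac{d}{d\gamma}\Big|_{\gamma=0}e^\top F[g+\gamma k]=-\mathbb E\operatorname{Cov}_p(s,k)=-V\,\mathbb E[k(u_1)S(u_1)], \tag{4}
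$$

where

$$
S(u)=\mathbb E\big[p_1(s_1-\langle s\rangle)\mid u_1=u\big].
$$

If $S(u)<0$ at a point with $e^\top u>0$, raising the cost near $u$ draws the method toward that side. The probe at $u$ loses weight to competitors that lie even farther along $e$.

**Lemma 4.7 (A valley with reversed response).** *For either frame, there is a convex function $g(\bar x)$ of the transverse coordinates $\bar x=x$ or $\bar x=(x,z)$ such that:*

1. *$F[g]=0$;*
2. *the matrix $\mathsf A=-\mathbb E\operatorname{Cov}_p(\bar x,\nabla g)$ is symmetric and negative definite;*
3. *$S(u^\circ)<0$ for a unit vector $u^\circ\in\operatorname{span}(n,e)$ with $s^\circ:=e^\top u^\circ>0$.*

*Its Lipschitz constant is below $d$ for the orthoplex and at most $Cd$ for the simplex. It is $C^1$ off a closed set that meets every unit sphere in a null set. In the cases of Theorem 4.6(b), it is a maximum of two affine functions of $x$.*

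Appendix B constructs the valleys.

*Proof of Theorem 4.6.* We call $(\bar x,y)$ the active coordinates. The losses below do not depend on any other coordinates, and the mean direction vanishes in those coordinates by reflection.

**Step 1: a stable zero.** Consider

$$
f_\gamma(\zeta)=g(\bar x)+\gamma\big[(u^{\circ\top}\zeta-1)_++\eta y\big],
$$

and write $F(\zeta;\gamma)=F[f_\gamma(\zeta+\cdot)]$. The probes almost surely avoid the kinks, so dominated convergence gives

$$
\partial_\zeta F=-\mathbb E\operatorname{Cov}_p\big(u,\nabla f_\gamma(\zeta+u)\big).
$$

Both $F$ and $\partial_\zeta F$, together with their $\gamma$-derivatives, are jointly continuous. Since $e^\top F(\zeta;0)=0$ for every $\zeta$, we can write $e^\top F=\gamma\Psi(\zeta;\gamma)$ with $\Psi$ and $\partial_\zeta\Psi$ continuous. By (4),

$$
\Psi(ye;0)=\psi(y)-\eta\,\mathbb E\operatorname{Var}_p(s),\qquad
\psi(y)=-V\,\mathbb E\big[(u^{\circ\top}u_1+s^\circ y-1)_+\,S(u_1)\big].
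$$

For small $y>0$, the hinge is supported on a small cap around $u^\circ$. Since $S$ is continuous, $\psi(y)>0$.

For $y\ge2/s^\circ$, the hinge is affine on the whole sphere. Reflection gives $\mathbb E\operatorname{Cov}_p(s,x)=0$, so $\psi(y)=-s^\circ\,\mathbb E\operatorname{Var}_p(s)<0$.

Apply the mean value theorem between a positive value of $\psi$ and its next zero. This gives $y_0$ with $\psi(y_0)>0>\psi'(y_0)$. Choose $\eta>0$ so that $\Psi(y_0e;0)=0$.

At $\zeta=y_0e$ and $\gamma=0$, the map $(F_{\bar x},\Psi)$ vanishes. Its Jacobian in the active coordinates is

$$
\begin{pmatrix}\mathsf A&0\\ *&\psi'(y_0)\end{pmatrix}.
$$

The implicit function theorem gives a nearby zero $\zeta_\gamma$ for all small $\gamma>0$.

As $\gamma\downarrow0$, the active Jacobian of $F$ at $\zeta_\gamma$ tends to $\operatorname{diag}(\mathsf A,0)$, and its determinant is $\gamma(\psi'(y_0)\det\mathsf A+o(1))$. All eigenvalues but one therefore approach those of $\mathsf A$. The remaining one is $\gamma(\psi'(y_0)+o(1))$. For small $\gamma>0$, all have negative real part.

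Fix such a $\gamma$, small enough to preserve the Lipschitz bounds. Set $f=f_\gamma$ and $\zeta^\circ=\zeta_\gamma$. Then $\partial_ef\ge\gamma\eta>0$.

In the cases of (b), $f$ depends only on $(x,y)$, and its two kink lines intersect because $s^\circ>0$. Translate their intersection to the origin and subtract a constant. This makes $f$ a maximum of four linear functions.

**Step 2: convergence of the random iterates.** In this step, constants may depend on $f$. Put

$$
\zeta_t=\theta_t/\rho_t,\qquad a_t=\ell_t/\rho_t,\qquad b_t=\rho_t/\rho_{t+1}-1,
$$

so that $\zeta_{t+1}=(1+b_t)(\zeta_t+a_tD_t)$.

While the active coordinates of $\zeta_t$ are near those of $\zeta^\circ$, the probes do not reach the truncation at $-\Omega$. The conditional mean of $D_t$ is then $F[f(\zeta_t+\cdot)]$. In (b), this uses the positive homogeneity of $f$.

Lyapunov's equation gives a positive definite quadratic form $U$ in the active coordinates of $\zeta-\zeta^\circ$, and constants $c_1,r>0$, such that $\nabla U^\top F\le-2c_1U$ on $\{U\le r\}$. On that set, for $a_t,b_t\le1$,

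$$
\begin{aligned}
\mathbb E[U(\zeta_{t+1})\mid\zeta_t]
&\le(1-2c_1a_t)U(\zeta_t)+C\big(b_t\sqrt{U(\zeta_t)}+a_t^2+b_t^2\big)\\
&\le(1-c_1a_t)U(\zeta_t)+C\big(a_t^2+b_t^2/a_t\big).
\end{aligned}
$$

Let $E_t=C\sum_{j\ge t}(a_j^2+b_j^2/a_j)$. In (a), $b_t=0$ and $E_0$ is small by hypothesis. In (b), $E_0=O(T^{-1/3})$.

The process $U(\zeta_t)+E_t$, stopped on leaving $\{U\le r\}$, is a nonnegative supermartingale. The exit probability is thus at most $(U(\zeta_0)+E_0)/r$, which we can make smaller than $\delta$.

In the absence of an exit, supermartingale convergence shows that $U(\zeta_t)$ converges and $\sum_ta_tU(\zeta_t)<\infty$ almost surely. Since $\sum_ta_t=\infty$, the limit is zero. Any inactive coordinates of $\theta_t$ form a stopped martingale with summable variances, so they also converge. Finally, $\theta_t=\rho_t\zeta_t$ gives the stated limits of the loss. ∎

### 4.4 Two Thresholds Reverse the Direction

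For discontinuous losses, no temperature is high enough to guarantee the sign. The ridge inequality of Le (2026) already fails to extend, even in expectation, to a sum of two thresholds.

**Proposition 4.8 (Arbitrarily small jumps).** *Fix either frame and any $\Delta>0$. There are a unit vector $u^\circ$ with $e^\top u^\circ>0$ and a number $r<1$ such that*

$$
f(\zeta)=\Delta\,\mathbf 1\{x>c\}+\gamma\,\mathbf 1\{u^{\circ\top}\zeta>r\}
$$

*satisfies $e^\top F[f]>0$ for all small $\gamma>0$, although it is nondecreasing along $e$.*

*Proof.* Let $g=\Delta\mathbf 1\{x>c\}$. Rotate a frame with $u_1=n$ through $\vartheta$ in the $(n,e)$ plane. A probe on another axis has $x_v=c\cos\vartheta-s_v^0\sin\vartheta$. As $\vartheta\downarrow0$, its weight tends to $1$ if $s_v^0>0$ and to $e^{-\Delta}$ if $s_v^0<0$. Since $\sum_vs_v^0=0$, almost surely

$$
\sum_vq_vs_v\longrightarrow(1-e^{-\Delta})\sum_v(s_v^0)_+>0 .
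$$

Hence $S(u(\vartheta))<0$ for all small $\vartheta>0$.

Symmetry about $n$ gives $S(n\cos\vartheta+m\sin\vartheta)=(m^\top e)\,S(u(\vartheta))$ for every unit $m\perp n$. So $S$ is negative on a cap around $u^\circ=u(\vartheta)$. Apply (4) to the indicator of that cap. ∎

## 5 Related Work

**Polytope steps.** Le et al. (2023) introduce transport-weighted polytope search and analyze it for smooth losses in the zero-temperature limit. Le (2026), the closest work, proves the ridge inequality, shows that the softmax mean need not be a gradient, and derives a stationarity bound with a bias floor. Nguyen et al. (2026) extend the analysis to decision boundaries and momentum, again with a residual. Those bounds cover discontinuous losses and interacting blocks. For one block and a Lipschitz loss, Corollary 4.2 removes the residual due to softmax, and Theorem 4.6 shows that its range of gains has optimal order.

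**Structured finite differences.** Choromanski et al. (2018) use orthogonal directions to reduce variance. Rando et al. (2023) prove convergence of orthogonal finite differences on nonsmooth convex losses through the sphere-to-ball identity of Flaxman et al. (2005). These estimators are linear in the costs, so their means cannot exhibit the reversal in Section 4.3.

**Exponential weights.** With infinitely many Gaussian samples, the softmax update follows the gradient of a free energy (Fazlyab et al., 2026; Naldi et al., 2026). Fiedler and Borghi (2026) obtain finite-sample guarantees by comparing independent samples with that limit. Our frames have $d+1$ or $2d$ dependent probes, and our proofs do not approximate them by a population.

**Counterexamples and tools.** McKinnon (1998) shows that Nelder–Mead can converge to a nonstationary point of a convex function as its simplex degenerates. Huang and Zhang (2026) analyze nonconvergence of probabilistic direct search. In Theorem 4.6, the frame stays regular, is freshly randomized, and has nonsummable step scales. Our reflection comparison follows the idea of two-point symmetrization (Baernstein and Taylor, 1976). Replacing one axis at a time is Lindeberg's method (see Chatterjee, 2006), and the supermartingale arguments follow Robbins and Siegmund (1971).

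## 6 Discussion

### 6.1 What the Analysis Explains

The scale $d$ arises from two factors of $d^{-1/2}$. Rotating one probe moves a typical competitor at speed $d^{-1/2}$, and that competitor has a component of size $d^{-1/2}$ along the descent direction. Its effect relative to the moving probe is therefore $\kappa/d$. Folding makes this estimate valid even when the softmax concentrates on atypical probes.

### 6.2 Limitations

We determine the order of the critical gain, but not its constant. In particular, we do not certify any trained configuration of Le (2026). The positive results apply blockwise to separable losses, and do not cover interacting blocks, noisy evaluations, or averages over several radii. The traps persist with any number of blocks, since the loss may depend on only one.

The constructed valleys can be very shallow, and trapping requires small steps, so the examples make no claim about typical losses. For the simplex with $d\ge3$, we prove trapping only at a fixed radius.

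### 6.3 Questions Suggested by the Results

It remains open whether the critical gain divided by $d$ has a limit, and whether the two frames share it. It would also be useful to characterize the joint probe laws that satisfy the descent inequality at every gain.

## 7 Conclusion

Softmax weighting over a rotated simplex or orthoplex satisfies an exact descent inequality up to a gain proportional to the dimension. In that range, the nonlinearity creates no false stationary points. At a larger gain of the same order, competition between rigidly linked probes can hold the method arbitrarily far above the minimum of a convex loss.

## Appendix A: Proofs for the Descent Inequality

### A.1 Differentiating a Conditional Rotation

Let $(\omega_v)$ be a configuration of unit vectors, rotated by a Haar element of the orthogonal group in dimension $d'\ge2$. Fix a unit vector $m$ and set $\xi_v=m^\top\omega_v$. The density of $\xi_v$ is proportional to $(1-\xi^2)^{(d'-3)/2}$.

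Let $X_v$ denote differentiation along the infinitesimal rotation

$$
X_v\omega_j=(\omega_j^\top\omega_v)\,m-\xi_j\omega_v .
$$

In particular, $X_v\xi_v=1-\xi_v^2$. For a Lipschitz function $H$ of the configuration,

$$
(1-\xi^2)\frac{d}{d\xi}\mathbb E[H\mid\xi_v=\xi]=\mathbb E[X_vH\mid\xi_v=\xi]. \tag{5}
$$

To see this, sample the configuration conditional on $\omega_v=m$ and choose an independent uniform direction perpendicular to $m$. Rotating through $\vartheta$ toward that direction produces the law conditional on $\xi_v=\cos\vartheta$. Along this curve, $X_v=-\sin\vartheta\,\partial_\vartheta$, which proves (5).

Integration by parts gives the spherical Stein identity: for Lipschitz $\chi$,

$$
(d'-1)\,\mathbb E[\xi_v\chi(\xi_v)H]=\mathbb E\big[(1-\xi_v^2)\chi'(\xi_v)H+\chi(\xi_v)X_vH\big]. \tag{6}
$$

We apply these identities after conditioning on $J$. Suppose that $d\ge50$ and that $h\ge\tau_*$ bounds $|s_v|$ on $J$. The free probes have the form $u_v=\bar u+a\omega_v$, where $(\omega_v)$ is Haar-rotated in the orthogonal complement of the fixed axes. This complement has dimension $d'=d-|J|$.

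For the orthoplex, $\bar u=0$. For the simplex, $\bar u=-(d+1-|J|)^{-1}\sum_{j\in J}u_j$. In both cases $a^2=1-\|\bar u\|^2$, and $|\omega_j^\top\omega_v|\le1/(d-2)\le h$ for different axes.

Write the projection of $e$ onto the complement as $bm$, with $b\ge0$ and $\|m\|=1$. The Gram matrix of the fixed axes has eigenvalues at least $1/2$. Therefore

$$
s_v=e^\top\bar u+ab\,\xi_v,\qquad |e^\top\bar u|\le h,\qquad 1-b^2\le4h^2 .
$$

Under $X_v$, a free probe $j$ on another axis moves at speed at most $h+|\xi_j|$. For a probe $j$ on the axis of $v$, the velocity perpendicular to $e$ has norm at most $2h+|\xi_j|$. Folding is $1$-Lipschitz. Hence, *whenever the evaluation height on the axis of $v$ is locally constant*,

$$
|X_v\log q_j|\le\kappa(2h+|\xi_j|)\quad\text{for every free }j. \tag{7}
$$

### A.2 Proof of Lemma 4.3

For $h\ge1/4$, the claim holds with $C=16$. Otherwise $d\ge400$ and $ab\ge1/2$. If $|\xi_v|>6h$, then $|s_v|>2h\ge2\tau$. The folded height is locally constant there, so (7) applies.

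Put $M_i=\sum'p_v|\xi_v|^i$ and $\mathbb E_k[\cdot]=\mathbb E[Z^{-k}\,\cdot\,]$. Use (6) with

$$
H=q_vZ^{-k-1},\qquad \chi(\xi)=\operatorname{sign}(\xi)(|\xi|-6h)_+ .
$$

Where $\chi(\xi_v)\ne0$, (7) gives $|X_v\log H|\le\kappa(8h+|\xi_v|+3M_1)$. Summing over free $v$ and using $M_1^2\le M_2$ yields

$$
(d-3)\,\mathbb E_k[M_2-6hM_1]\le\mathbb E_kM_0+\kappa\,\mathbb E_k[8hM_1+4M_2].
$$

Substitute $hM_1\le M_2/12+3h^2M_0$. For small $c_0$, the $M_2$ terms on the right can be absorbed on the left. Since $h^2\ge25/d$, we obtain $\mathbb E_kM_2\le Ch^2\,\mathbb E_kM_0$. Finally, $s_v^2\le2h^2+2\xi_v^2$. ∎

### A.3 Proof of Lemma 4.4

Replacing $e$ by $-e$ if necessary, assume $h:=s_w\ge\tau$. Here

$$
s_v=ch+ab\,\xi_v,\qquad a=\sqrt{1-c^2},\qquad b=\sqrt{1-h^2}.
$$

If $h>1/\sqrt2$, then $s_v\le b<h$ and the claim holds pointwise. Otherwise $d\ge50$ and $ab\ge0.7$.

**Decay at a fixed evaluation height.** Hold the evaluation height of $v$ at $y$, and that of its antipode, if present, at $-y$. Let $\Lambda(s,y)$ be the density of $s_v$ at $s$, multiplied by $\mathbb E[q_v/Z^2\mid s_v=s]$ for these weights.

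Consider $s\ge0$ in the interior of the support. The corresponding value of $\xi_v$ satisfies $\xi\ge s$, since $c\le0$. By (7) and $|\xi_j|\le2(|s_j|+h)$,

$$
|X_v\log(q_v/Z^2)|\le C\kappa\Big(h+s+{\sum}'p_j|s_j|\Big).
$$

Condition also on $u_v$, which fixes the weights on its axis. Apply Lemma 4.3 to both fixed axes, with exponent $2$ and bound $\max\{h,s\}$. By Cauchy–Schwarz, the mean of the last sum under the weight $q_v/Z^2$ is at most $C(h+s)$. Identity (5) now gives, for small $c_0$,

$$
ab(1-\xi^2)\,\partial_s\log\Lambda\le-(d-4)s+C\kappa(s+h)\le-\frac{ds}2+\frac{dh}{32}.
$$

The factor $ab(1-\xi^2)$ is at most one. If the last expression is positive, then $s<h/16$, so $\xi<1/4$ and this factor is at least $1/2$. In either case,

$$
\partial_s\log\Lambda\le-ds/2+dh/16 .
$$

Integrate from $y$ to $s$, where $0\le y\le s$ and $s\ge h$. Since $h(s-y)\le s^2-y^2$,

$$
\Lambda(s,y)\le e^{-d(s^2-y^2)/8}\,\Lambda(y,y). \tag{8}
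$$

This also holds for $s$ outside the support, where the left side is zero.

**Pairing equal heights.** Probes with $0\le s_v\le\tau$ are not folded. Therefore

$$
\mathbb E\big[q_v(h-s_v)_+/Z^2\big]\ge\int_0^\tau(\tau-y)\Lambda(y,y)\,dy. \tag{9}
$$

A probe with $s_v=s>h$ has evaluation height either $y=2\tau-s\in[0,\tau]$ or $y=Y_i$. We bound the two contributions to $\mathbb E[q_v(s_v-h)_+/Z^2]$ separately.

In the first case, $s-h\le\tau-y$ and $s^2-y^2=4\tau(\tau-y)$. By (8), the contribution is at most

$$
\int_0^\tau e^{-d\tau(\tau-y)/2}(\tau-y)\Lambda(y,y)\,dy .
$$

In the second case, use the uniform law of $Y_i$ and $\int_y^\infty s\,e^{-d(s^2-y^2)/8}ds=4/d$. The contribution is at most

$$
\frac8{d\tau_*}\int_0^{\tau_*/2}\Lambda(y,y)\,dy\le\frac{16}{25}\int_0^{\tau_*/2}(\tau-y)\Lambda(y,y)\,dy .
$$

For $y\le\tau_*/2$, the two coefficients sum to at most $e^{-25/4}+16/25<1$. For larger $y$, only the first appears, and it is at most one. The total is thus at most the right side of (9). ∎

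### A.4 Proof of Lemma 4.5

Fix $v\ne w$ and adjoin $\omega=(u_v-u_w)/\|u_v-u_w\|$ to the frame. Apply (6) in $\mathbb R^d$ to this vector, with $m=e$, $\chi(\xi)=\xi$, and $H=p_vp_w$. Every probe moves at speed at most one, so $|X\log H|\le4\kappa$. Hence

$$
d\,\mathbb E[\xi^2H]\ge\mathbb E\big[(1-4\kappa|\xi|)H\big]\ge\mathbb E\big[(\tfrac12-8\kappa^2\xi^2)H\big].
$$

Since $(s_v-s_w)^2\ge2\xi^2$ and $\operatorname{Var}_p(s)=\sum_{v<w}p_vp_w(s_v-s_w)^2$,

$$
\mathbb E\operatorname{Var}_p(s)\ge\frac{\sum_v\mathbb E[p_v(1-p_v)]}{2d+16\kappa^2}. \tag{10}
$$

We use the standard Poincaré inequality on $\mathrm{SO}(d)$. In the invariant metric for which the generators of the coordinate-plane rotations are orthonormal, it reads

$$
\operatorname{Var}(H)\le\frac{\mathbb E\|\nabla H\|^2}{d-1}.
$$

Here $d-1$ is the least nonzero Casimir eigenvalue, attained by the standard representation.

Since $\|\nabla p_v\|\le2\kappa p_v(1-p_v)$, we obtain $\operatorname{Var}(p_v)\le(2\kappa^2/d)\,\mathbb E[p_v(1-p_v)]$. Symmetry gives $\mathbb Ep_v=1/V$, so

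$$
\operatorname{Var}(p_v)+\mathbb E[p_v(1-p_v)]=V^{-1}-V^{-2}.
$$

Summing over the $V\ge3$ vertices shows that the numerator in (10) is at least $\frac23(1+2\kappa^2/d)^{-1}$. This proves the lemma. ∎

## Appendix B: Construction of the Valleys

We prove Lemma 4.7. Reflection gives $S(n)=0$, so property 3 follows if

$$
\dot S:=\frac d{d\vartheta}\Big|_{\vartheta=0}S(u(\vartheta))<0 .
$$

Rotate a frame with $u_1=n$ in the $(x,y)$ plane. At $\vartheta=0$, we have $\dot x_v=-s_v$, $\dot s_v=x_v$, and $s_1=0$. Put $g'_v=\partial_xg(u_v)$. Then $\dot p_v=p_v(g'_vs_v-\langle g's\rangle)$, and

$$
\dot S=\mathbb E\Big[p_1\big(1-\langle x\rangle-\langle g's^2\rangle+2\langle g's\rangle\langle s\rangle\big)\ \Big|\ u_1=n\Big]. \tag{11}
$$

In each construction, $g$ is affine in $x$ near the $x$-coordinates of these probes. This justifies the differentiation.

### B.1 The Orthoplex and the Triangle

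Take

$$
g(x)=\max\{\beta(x-x_0),\ \beta'(x_0-x)\},\qquad\beta,\beta'>0,
$$

and write $\Phi(x_0,\beta')=n^\top F[g]$. The other components of $F[g]$ vanish by reflection.

The function $\Phi$ is continuous. We have $\Phi(-1,\beta')<0$, because $g$ is then affine and increasing on $[-1,1]$. For $|x_0|<1$,

$$
\partial_{x_0}\Phi=\mathbb E\operatorname{Cov}_p(x,g')>0,
$$

since $g'$ is nondecreasing and the probes straddle $x_0$ with positive probability. This also proves property 2.

**The orthoplex.** Set $\beta=d-\frac12$. Symmetry gives $\Phi(0,\beta)=0$. For $\beta'>\beta$ and $x_0=0$, each antipodal pair favors its member with positive $x$, so $\Phi(0,\beta')>0$. Thus $\Phi(\cdot,\beta')$ has a zero $x_0\in(-1,0)$, and $x_0\to0$ as $\beta'\downarrow\beta$.

Given $u_1=n$, the $2(d-1)$ probes on the other axes have $x=0$, slope $\beta$, and equal weights. They satisfy $\sum s_v=0$ and $\sum s_v^2=2$. Formula (11) becomes

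$$
\dot S=\frac{2p_1}Z\Big(e^{-g(-1)}+(d-1-\beta)e^{-g(0)}\Big)=\frac{2p_1e^{-g(0)}}{Z}\Big(e^{g(0)-g(-1)}-\frac12\Big).
$$

As $\beta'\downarrow\beta$, the exponential inside the last parentheses tends to $e^{-\beta}<1/2$. Any $\beta'\in(\beta,d)$ close enough to $\beta$ therefore works.

**The triangle.** Set $\beta=3$. Almost surely, exactly two probes have $x>-1/2$. The one with smaller $x$ makes an angle with $n$ that is uniform on $(\pi/3,2\pi/3)$, so its mean $x$-coordinate is zero.

With $x_0=-1/2$ and $\beta'\to\infty$, these two probes retain positive weights and the third loses all weight. Hence $\Phi(-1/2,\beta')>0$ for large $\beta'$, and there is a zero $x_0\in(-1,-1/2)$.

Given $u_1=n$, the other probes are $(-1/2,\pm\sqrt3/2)$ and have slope $3$. Formula (11) gives

$$
\dot S=p_1(1-p_1)\big(\tfrac32-\tfrac94\big)<0 .
$$

### B.2 The Simplex in Dimension at Least Three

Let $a=\sqrt{1-d^{-2}}$ and $M=C_1d$, where $C_1$ is a large absolute constant. Take

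$$
g(x,z)=3|x|+M\big(\|z\|-a/4\big)_+ .
$$

Invariance under $x\mapsto-x$, $y\mapsto-y$, and orthogonal maps of $z$ gives $F[g]=0$ and $\mathsf A=-\operatorname{diag}(A_x,A_zI)$. Here

$$
A_x=3\,\mathbb E\operatorname{Cov}_p(x,\operatorname{sign}x),\qquad
(d-2)A_z=\mathbb E\sum_{v<w}p_vp_w\,(z_v-z_w)^\top\big(\nabla_zg(u_v)-\nabla_zg(u_w)\big).
$$

Both integrands are nonnegative by convexity of the two summands of $g$. Each is positive with positive probability, when two probes lie on different sides of the corresponding kink. This proves properties 1 and 2.

Given $u_1=n$, the other probes are $(-1/d,\,a\omega_w)$, where the $\omega_w$ form a rotated regular simplex in the $(y,z)$ coordinates. Put $R_w=\|z_w\|/a$. After a common rescaling, the weights are

$$
q_1=e^{-3(1-1/d)}\in[e^{-3},e^{-2}],\qquad q_w=e^{-Ma(R_w-1/4)_+}\quad(w\ne1).
$$

The integrand in (11) is

$$
I=p_1\big[(1+1/d)(1-p_1)+3\langle s^2\rangle-6\langle s\rangle^2\big].
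$$

It always satisfies $I\le5(1-p_1)\le5e^3\sum_{w\ne1}q_w$.

**One competitor inside the cylinder.** Suppose $R_w\le1/4$. The line through $\omega_w$ is then within $15^\circ$ of the $y$-axis. Any two of these lines make an angle of at least $60^\circ$, since $|\omega_w^\top\omega_j|=1/(d-1)\le1/2$.

All remaining $R_j$ are therefore at least $1/\sqrt2$, and the corresponding weights sum to at most $de^{-0.4M}$. Deleting them changes $I$ by at most $Cde^{-0.4M}$ and leaves

$$
\pi_1(1-\pi_1)\big[1+1/d-3s_w^2(1-2\pi_1)\big],\qquad\pi_1=\frac{q_1}{1+q_1}.
$$

We have $s_w^2\ge\frac{15}{16}a^2\ge\frac56$, $\ 1-2\pi_1\ge\tanh1>\frac34$, and $\pi_1(1-\pi_1)>0.045$. Thus $I\le-1/50$ on this event when $C_1$ is large.

**The remaining frames.** The events $\{R_w\le1/4\}$ are disjoint. Writing $R$ for any one of the $R_w$, we obtain

$$
\frac{\dot S}d\le-\frac1{50}\Pr(R\le\tfrac14)+5e^3\,\mathbb E\big[e^{-Ma(R-1/4)};\,R>\tfrac14\big].
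$$

The density of $R$ is proportional to $r^{d-3}(1-r^2)^{-1/2}$. For $r\ge1/4$, we have $(4r)^{d-3}\le e^{4d(r-1/4)}$. Hence

$$
\frac{\mathbb E[e^{-Ma(R-1/4)};\,R>1/4]}{\Pr(R\le1/4)}
\le4d\int_{1/4}^1\frac{e^{-(Ma-4d)(r-1/4)}}{\sqrt{1-r^2}}\,dr
\le\frac{Cd}{Ma-4d}.
$$

The right side tends to zero as $C_1\to\infty$, uniformly in $d\ge3$. A single absolute constant $C_1$ therefore gives $\dot S<0$ in every such dimension. The Lipschitz constant of $g$ is at most $3+C_1d$, which completes the proof of Lemma 4.7. ∎
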